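# Differential Privacy for Contingency Table Margins: Short Proofs and Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Fienberg and Rinaldo state privacy and accuracy guarantees for releasing consistent margins of a non-binary contingency table through its Efron-Stein decomposition. Both guarantees are false with their printed constants, and in general no private mechanism meets the accuracy bound. We give short proofs of two corrected versions. The first measures sensitivity, noise, fit and error in a single norm, and needs no decomposition. It attains the printed accuracy bound, constant included, once a missing normalization is restored. The second keeps the Efron-Stein mechanism and corrects its constants. The same argument proves the binary theorem of Barak et al. at full strength.

**Keywords and phrases:** Consistent margins; Efron-Stein decomposition; K-norm mechanism; Linear programming; Sensitivity.

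## 1 Introduction

A contingency table is usually published through some of its margins. Its custodian would like these to protect the respondents, to lie close to the true margins, and to come from one table of non-negative integers.

Barak et al. [1] met all three requirements for binary tables. They applied the Laplace mechanism of Dwork et al. [3] to Fourier coefficients, fitted a table by linear programming, and rounded a vertex solution. They also discussed perturbing the margins directly. Cormode et al. [2] sharpened the Fourier analysis, reducing the dependence on the size of a margin to its square root. Yang, Fienberg and Rinaldo [10] treated non-binary tables with the Efron-Stein decomposition [4], and their Theorems 2 and 3 are the result studied here. For Gaussian noise, which gives a weaker form of privacy, Xiao et al. [9] and Lebeda et al. [6] later obtained optimal factorization mechanisms from related decompositions.

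Hardt and Talwar [5] introduced the K-norm mechanism, whose noise density decays exponentially in a chosen norm. Steinke and Ullman [8, Theorem 4.1] used such noise with the maximum norm, replacing a union bound by a gamma tail estimate. Our first proof combines their argument with the fitting and rounding of [1]. What we add is a choice of norm that reduces the problem of [10] to one scalar estimate, the recovery of the printed constant, and the corrections.

**The printed result cannot be proved, because it is false.** Our Theorem 1 changes the mechanism and obtains the printed bound for normalized margins. Our Theorem 2 keeps the mechanism and changes the constants. Sections 2–4 give definitions and the published claims. Section 5 contains the proofs, which use no result from the works above. Section 6, on which those proofs do not depend, gives the counterexamples.

## 2 Differential Privacy

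Two databases are *neighbors* if they differ by the addition, removal or replacement of one record.

**Definition 1.** *A randomized map $\mathcal M$ is $\epsilon$-differentially private if*
$$\Pr[\mathcal M(f)\in U]\le e^{\epsilon}\Pr[\mathcal M(g)\in U]$$
*for all neighbors $f,g$ and all measurable sets $U$.*

Any function of a private output is private, as one sees by taking preimages. Our counterexamples remain valid if only replacements, or only additions and removals, are allowed.

## 3 Notation for Contingency Tables

There are $k\ge1$ variables, the $j$-th having $k_j\ge2$ levels. For $S\subseteq[k]$ let $\Omega_S=\prod_{j\in S}[k_j]$, and let $\Omega=\Omega_{[k]}$. A table is a non-negative integer vector $f\in\mathbb R^\Omega$, and $e_y$ is the table with one record, in cell $y$. The margin $C^\alpha f\in\mathbb R^{\Omega_\alpha}$ is formed by summing out the variables outside $\alpha$. Thus $\|C^\alpha e_y\|_1=1$, and $\|C^\alpha g\|_1\le\|g\|_1$ for every real vector $g$.

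Let $\mathcal A$ be a non-empty family of non-empty margins. Let $\mathcal B$ consist of all subsets of its members, including $\emptyset$. Put
$$D=\sum_{\alpha\in\mathcal A}|\Omega_\alpha|,\qquad N=\sum_{S\in\mathcal B}|\Omega_S|,\qquad M=\sum_{S\in\mathcal B}\prod_{j\in S}2(k_j-1).$$
Then $2\le D\le N-1$, and $M=N$ for binary tables.

*Example 1.* For the one-way margins of a $2^k$ table, $D=2k$ and $N=2k+1$.

*Example 2.* The journey-to-work model in [10] releases all two-way margins of a $4\times4\times16$ table. Here $|\Omega|=256$, $N=1+24+144=169$ and $M=1+42+396=439$.

## 4 The Risk-Utility Trade-off

Set
$$\sigma_0=\sum_{S\in\mathcal B}\frac{2}{\epsilon\prod_{j\notin S}k_j}=\frac{2N}{\epsilon|\Omega|}.$$
Theorem 2 of [10] asserts that Laplace noise of scale $\sigma_0$, added to each of the $N$ Efron-Stein terms $f^S(x_S)$ with $S\in\mathcal B$, gives $\epsilon$-differential privacy. Theorem 3 of [10] asserts that, with probability at least $1-\delta$, the fitted and rounded table $w'$ satisfies
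$$\|C^\alpha f-C^\alpha w'\|_1\le|\Omega_\alpha|\,\sigma_0\log(N/\delta)+N\qquad\text{for all }\alpha\in\mathcal A.\tag{1}$$

We read these statements as their proofs require. The parameter called a variance there is a scale, and each term receives its own independent noise. Sharing one noise variable among the terms of a given $S$, as Table 2 of [10] suggests, would leave their differences unperturbed.

The leading term of (1) is in the wrong units. Efron-Stein terms are built from averages of cells, whereas margins are sums. We shall see that the right side of (1) is an attainable bound for the *averaged* margins $(|\Omega_\alpha|/|\Omega|)\,C^\alpha f$.

## 5 Differential Privacy Mechanisms for Contingency Tables

All our mechanisms follow the scheme of [1], shown in Table 1.

**Table 1.** Perturbing, fitting and rounding.

> 1. Fix a linear map $T:\mathbb R^\Omega\to\mathbb R^m$, polyhedral norms $\|\cdot\|$ and $\|\cdot\|_{\rm fit}$ on $\mathbb R^m$, and a scale $\sigma>0$.
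> 2. Given $f$, form $Y=Tf+Z$, where $Z$ has density proportional to $e^{-\|z\|/\sigma}$.
> 3. Solve the linear program $\min_{w\ge0}\|Tw-Y\|_{\rm fit}$. Choose a vertex $w$ of the set of minimizers by a fixed measurable rule, for instance the lexicographically first.
> 4. Round each entry of $w$ to a nearest integer, and release the $\mathcal A$-margins of the resulting table $w'$.

The minimizers form a non-empty polyhedron in the non-negative orthant, so a vertex exists. The release is consistent by construction.

**Lemma 1.** *If $\|Te_y\|\le\epsilon\sigma/2$ for every cell $y$, then $Y$ and the release are $\epsilon$-differentially private. In all cases,*
$$\|T(f-w)\|_{\rm fit}\le2\|Z\|_{\rm fit}\qquad\text{and}\qquad\|C^\alpha(w-w')\|_1\le m/2.$$

*Proof.* Neighbors satisfy $\|Tf-Tg\|\le\epsilon\sigma$, so by the triangle inequality the two densities of $Y$ have ratio at most $e^\epsilon$.

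Since $f$ is feasible in step 3, both $Tf$ and $Tw$ lie within $\|Z\|_{\rm fit}$ of $Y$. This gives the first inequality.

If $w$ had more than $m$ positive entries, their cells would support some $v\neq0$ with $Tv=0$. Both $w\pm tv$ would then be minimizers for small $t$, and $w$ would not be a vertex. So rounding moves at most $m$ entries, each by at most $1/2$. ∎

### 5.1 A Mechanism without a Decomposition

The quantity to be bounded, the largest $L_1$ error of a margin, is itself a norm. We use it for both the noise and the fit:
$$Tf=(C^\alpha f)_{\alpha\in\mathcal A}\in\mathbb R^D,\qquad\|z\|=\|z\|_{\rm fit}=\max_{\alpha\in\mathcal A}\|z_\alpha\|_1,\qquad\sigma=2/\epsilon.$$

**Theorem 1.** *This mechanism is $\epsilon$-differentially private. For every table $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|C^\alpha f-C^\alpha w'\|_1\le\frac{2N}{\epsilon}\log\frac N\delta+\frac N2\qquad\text{for all }\alpha\in\mathcal A.\tag{2}$$

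*Proof.* Since $\|Te_y\|=1$, Lemma 1 gives privacy. It also bounds every error by $4G/\epsilon+D/2$, where $G=\|Z\|/\sigma$.

A ball of radius $r$ has volume proportional to $r^D$, so $G$ has density proportional to $r^{D-1}e^{-r}$. It is therefore distributed as a sum $X_1+\dots+X_D$ of independent standard exponential variables. For $0<\theta<1$ and every real $u$ we have $\Pr[X_1>u]\le e^{-\theta u}$. Conditioning on the other summands gives
$$\Pr[G>s]\le\mathbb E\,e^{-\theta(s-X_2-\dots-X_D)}=(1-\theta)^{-(D-1)}e^{-\theta s}.\tag{3}$$

Take $\theta=2/N$ and $s=\frac N2\log(N/\delta)$, so that $e^{-\theta s}=\delta/N$. The other factor is at most $(N/(N-2))^{N-2}$, which is at most $N$. Indeed, it is at most $3,4,5,6,6$ for $N=3,\dots,7$, and it is always below $e^2<8$. Hence $\Pr[G>s]\le\delta$, which proves (2). ∎

**Remarks**

1. Multiplying (2) by $|\Omega_\alpha|/|\Omega|$ gives (1) for the averaged margins, with the same leading term and a smaller rounding term. For $\alpha=[k]$ it gives (1) literally.
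2. The arguments in [1,10] construct an orthogonal decomposition, compute its sensitivity, take a union bound over its terms, and convert their errors into errors of margins. None of these steps occurs here.
3. With $\theta=1/2$, (3) shows that the right side of (2) can be replaced by
$$\frac8\epsilon\Big(D\log2+\log\frac1\delta\Big)+\frac D2.$$
This removes the factor $\log N$. In Example 1, for $\delta=1/2$ and small $\epsilon$, it is optimal up to a constant by Proposition 3.
4. To sample $Z$, multiply a uniform point of the unit ball by an independent gamma variable of shape $D+1$ and scale $\sigma$, as in [5]. Here the ball is a product of $L_1$ balls.

### 5.2 The Efron-Stein Mechanism

Let $E_j$ be the operator on $\mathbb R^\Omega$ that averages over the $j$-th variable. These operators are commuting orthogonal projections. We write the Efron-Stein components in their standard product form (see [7, Chapter 8] for background):
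$$g^S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\;g.\tag{4}$$
Expanding the first product gives the inclusion-exclusion formula of [10]. Distinct components are orthogonal because $E_j(I-E_j)=0$. Summing (4) gives $\sum_{S\subseteq\alpha}g^S=\prod_{j\notin\alpha}E_j\,g$.

The mechanism of [10] is Table 1 with
$$Tf=\big(f^S(x_S)\big)_{S\in\mathcal B,\;x_S\in\Omega_S}\in\mathbb R^N,\qquad\|\cdot\|=\|\cdot\|_1,\qquad\|\cdot\|_{\rm fit}=\|\cdot\|_\infty,$$
where, as in [1], we specify a vertex solution. For these norms the coordinates of $Z$ are independent Laplace variables, with $\Pr[|Z_i|>u]=e^{-u/\sigma}$ for $u\ge0$. For any $T$, Lemma 1 and a union bound then give
$$\|T(f-w)\|_\infty\le2\sigma\log(m/\delta)\quad\text{with probability at least }1-\delta.\tag{5}$$

**Theorem 2.** *With $\sigma=2M/(\epsilon|\Omega|)$, the Efron-Stein mechanism is $\epsilon$-differentially private. For every table $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
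$$\|C^\alpha f-C^\alpha w'\|_1\le2^{|\alpha|/2}\,\frac{4M}{\epsilon}\log\frac N\delta+\frac N2\qquad\text{for all }\alpha\in\mathcal A.$$

*Proof.* Applying (4) to the product $e_y(x)=\prod_j\mathbf 1[x_j=y_j]$ gives
$$e_y^S(x_S)=\frac1{|\Omega|}\prod_{j\in S}\big(k_j\mathbf 1[x_j=y_j]-1\big).\tag{6}$$
The absolute values of the $j$-th factor sum over $x_j$ to $2(k_j-1)$. Thus $\|Te_y\|_1=M/|\Omega|$, and Lemma 1 gives privacy.

Let $g=f-w$. The vector $\prod_{j\notin\alpha}E_j\,g$ spreads each entry of $C^\alpha g$ evenly over the corresponding cells, which preserves the $L_1$ norm. By Cauchy-Schwarz and orthogonality in $\mathbb R^\Omega$,
$$\|C^\alpha g\|_1=\Big\|\sum_{S\subseteq\alpha}g^S\Big\|_1\le\Big(|\Omega|\sum_{S\subseteq\alpha}\|g^S\|_2^2\Big)^{1/2}\le2^{|\alpha|/2}|\Omega|\max_{S\subseteq\alpha}\|g^S\|_\infty.\tag{7}$$
Apply (5) and add the rounding error $N/2$. ∎

**Remarks**

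1. For binary tables $\sigma=\sigma_0$, so the printed privacy claim holds in that case.
2. The binary theorem of [1], quoted as Theorem 1 in [10], also follows. On $\{0,1\}^k$ let $\chi^S(x)=2^{-k/2}(-1)^{\sum_{j\in S}x_j}$. Its mechanism uses $Tf=(\langle f,\chi^S\rangle)_{S\in\mathcal B}$ and $\sigma=2|\mathcal B|/(\epsilon2^{k/2})$. It is private because $\|Te_y\|_1=|\mathcal B|2^{-k/2}$. By (6), $g^S=\langle g,\chi^S\rangle\chi^S$. So (5), (7) and Lemma 1 bound the error by
$$2^{|\alpha|/2}\,\frac{4|\mathcal B|}{\epsilon}\log\frac{|\mathcal B|}{\delta}+\frac{|\mathcal B|}2.$$
The quoted bound has $8\cdot2^{|\alpha|}$ in place of $4\cdot2^{|\alpha|/2}$, and twice the rounding term. A square-root saving of this kind already appears in [2].
3. The printed scale $\sigma_0$ is valid for all tables if noise is added before inclusion-exclusion. That is, take $Tf=\big((|\Omega_S|/|\Omega|)\,C^Sf\big)_{S\in\mathcal B}$, for which $\|Te_y\|_1=N/|\Omega|$. Then (5) gives the error bound $(4N/\epsilon)\log(N/\delta)+N/2$, whose leading term is twice that of (2).

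## 6 Evaluation of the Published Guarantees

We first consider privacy. The proof in [10] bounds a record's contribution to each term by $1/|\Omega|$. Formula (6) shows that this fails once a variable has three levels.

**Proposition 1.** *If the Efron-Stein terms with independent Laplace noise of scale $\sigma$ are $\epsilon$-differentially private, then $\sigma\ge(M-1)/(\epsilon|\Omega|)$.*

*Proof.* A shift $v$ of the Laplace density has likelihood ratio $e^{\|v\|_1/\sigma}$ throughout a translated orthant. Privacy therefore requires $\|v\|_1\le\epsilon\sigma$ for every shift between neighbors. Adding a record gives $\|v\|_1=M/|\Omega|$.

For replacements, average $Te_y-Te_{y'}$ over all $y'$. A constant vector has only the component $S=\emptyset$, so this average is $Te_y$ with its $\emptyset$-entry set to zero. Its norm is $(M-1)/|\Omega|$, and by convexity some $y'$ gives at least this much. ∎

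The scale in Theorem 2 is thus within a factor $2M/(M-1)$ of the least possible. In Example 2 we have $M-1=438>338=2N$, so Theorem 2 of [10] fails on that paper's own non-binary model.

We next consider accuracy.

**Proposition 2.** *Let $0<\delta<1/2$. Suppose an estimate of $C^\alpha f$ is computed from the Efron-Stein terms with Laplace noise of scale $\sigma$. If, for every $f$, its $L_1$ error is at most $R$ with probability at least $1-\delta$, then*
$$R\ge\frac{|\Omega|}2\Big(\sigma\log\frac{1-\delta}{\delta}-1\Big).$$

*Proof.* Add $t=\lfloor2R/|\Omega|\rfloor+1$ to every cell of $f$. This moves the margin by $t|\Omega|>2R$. The probability that the estimate is within $R$ of $C^\alpha f$ therefore drops from at least $1-\delta$ to at most $\delta$. But only the term $f^\emptyset$ has changed, and it has changed by $t$. Hence $1-\delta\le e^{t/\sigma}\delta$, and the claim follows from $t\le2R/|\Omega|+1$. ∎

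This proof also applies if noise is shared within each $S$. Letting $\delta\to0$ shows that (1) fails, for every $\epsilon$, whenever $|\Omega|>2|\Omega_\alpha|$ for some $\alpha\in\mathcal A$. That includes all four models analyzed in [10]. For the $4\times4$ margin of Example 2, with $\epsilon=0.1$ and $\delta=0.05$, (1) promises an error below $1900$, whereas Proposition 2 requires $R>4800$.

Finally, changing the mechanism cannot rescue (1). This follows from the packing method of [5].

**Proposition 3.** *In Example 1, suppose an $\epsilon$-differentially private mechanism has, on every table, all $L_1$ errors at most $R$ with probability at least $1/2$. Then $R\ge(k-1)(\log2)/\epsilon-1$.*

*Proof.* Let $n=\lfloor R\rfloor+1$. Any two of the $2^k$ tables $ne_y$ differ by $2n>2R$ in some margin, so their sets of accurate outputs are disjoint. All these tables are within $n$ steps of one reference table: any one of them for replacements, or the empty table for additions. On the reference table each set has probability at least $e^{-\epsilon n}/2$. Hence $2^{k-1}\le e^{\epsilon n}$. ∎

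For $k=8$, $\epsilon=0.1$ and $\delta=1/2$, this requires $R>47$, while the right side of (1) is below $27$.

## 7 Conclusions

Private, accurate and consistent margins of an arbitrary contingency table can be obtained without an orthogonal decomposition. When the noise and the fit use the norm in which error is reported, the proof consists of the triangle inequality, the sparsity of a vertex, and one gamma tail estimate. It yields the bound of Yang, Fienberg and Rinaldo for averaged margins. For unnormalized margins that bound is unattainable in general. Their own mechanism is valid with the constants of Theorem 2, although we have not shown that its factor $2^{|\alpha|/2}$ is necessary.
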